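# An Elementary Convergence Proof for Accelerated Gradient Projection on the Penalized MWIS Relaxation

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Singh, Nedić and Srikant solve a quadratically penalized LP relaxation of the Maximum Weighted Independent Set (MWIS) problem by a distributed, accelerated dual algorithm. Their main theorem states that, for a fixed penalty parameter, the dual error after $t\ge1$ iterations is $O(1/t^2)$ and the primal error is $O(1/t)$. We give a short, self-contained proof with the same constants, for both edge and clique constraints. The earlier analyses known to us pass through differentiability of the dual function, Lipschitz bounds on its gradient, the descent lemma and a strong duality theorem. We replace these tools with one inequality about clipping real numbers to an interval, together with the Cauchy–Schwarz inequality. The momentum term is handled by the classical recursion. The simplification relies on the quadratic penalty and the interval constraints of this problem.**

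## I. Introduction

Throughput-optimal scheduling in a wireless network can be achieved by repeatedly solving an MWIS problem on the conflict graph [2]. Since this is computationally hard, the authors in [1] work with the LP relaxation. They subtract a quadratic penalty from the objective and run a scaled version of Nesterov's method [3], called Algorithm OGP, on the dual. Their main result [1, Theorem 4.1] bounds the dual and primal errors of this algorithm. The aim of this paper is a simpler proof of that result.

The proof in [1] adapts the analysis of Beck and Teboulle [4], [5]. It relies on Lipschitz continuity of the dual gradient and quotes the primal bound from the preprint of [6]. The authors in [6] treat general strongly concave utilities. The authors in [7] extend the two estimates needed for this, a weighted descent lemma and a bound on the primal error in terms of the dual error [7, Lemmas 1 and 2]. Matrix-weighted quadratic bounds for dual functions are also studied in [8].

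The acceleration argument itself has been simplified many times. There are proofs by potential functions [9], by convex conjugates [10] and by moving coordinates [11, Section 4.5], as well as computer searches for sparse proofs [12]. The shortest treatment we know of the iteration used here is the one reproduced in [13, Appendix A], which starts from a quoted one-step inequality.

All of these arguments assume a smooth convex objective and bound only its value. To obtain the theorem of [1] from them, one must still show that the dual function is smooth in the scaled norm and return from the dual problem to the primal one. The simplest complete proof we know therefore combines [13] with the estimates in [6], [7], and we use it as our benchmark.

### A. Our Contribution

Our starting point is that the algorithm has only one nonlinear operation. Nodes clip a number to $[0,1]$, and constraints clip a number to $[0,\infty)$.

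1) We prove both parts of [1, Theorem 4.1] from the definitions, using a single two-sided inequality for clipping (Lemma A.1). That inequality follows from the order of points on a line.
2) We take no derivatives or integrals and quote no result from optimization theory. The required duality statement is obtained by applying one step of the algorithm at a dual optimum.
3) The same proof covers the edge and clique relaxations, and any other family of constraints $\sum_{i\in k}y_i\le1$.

We do not claim a new explanation of acceleration. Our momentum recursion is that of [4], [5], and the simplification lies in the rest of the proof. Section IV-B gives a step-by-step comparison.

## II. The Penalized Relaxation

### A. Network Model

Let $\mathcal V$ be the node set of a finite conflict graph, with weights $w_i$. Let $\mathcal K$ be a family of nonempty subsets of $\mathcal V$, and let $d_i$ be the number of members of $\mathcal K$ containing $i$. In the edge relaxation, $\mathcal K$ is the edge set and $d_i$ is the degree of $i$. In the clique relaxation, $\mathcal K$ is the set of maximal cliques. We write the slack of constraint $k\in\mathcal K$ as

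$$s_k(y)=1-\sum_{i\in k}y_i .$$

### B. Problem Formulation

Fix $\epsilon>0$. The primal problem is

$$\begin{aligned}\text{maximize}\quad&U_\epsilon(y)=\sum_i w_iy_i-\frac\epsilon2\sum_i y_i^2,\\ \text{subject to}\quad&y\in[0,1]^{\mathcal V},\quad s_k(y)\ge0\ \text{ for all }k\in\mathcal K.\end{aligned}\tag{1}$$

Let $y^\epsilon$ be its unique solution. For every $\theta\in\mathbb R^{\mathcal K}$, define

$$L(y,\theta)=U_\epsilon(y)+\sum_k\theta_ks_k(y),\qquad V_\epsilon(\theta)=\max_{y\in[0,1]^{\mathcal V}}L(y,\theta).\tag{2}$$

The function $V_\epsilon$ is convex, being a maximum of affine functions. The dual problem is to minimize it over $\theta\ge0$. Let $\theta^\epsilon$ be any minimizer. One exists because $V_\epsilon$ is continuous and $V_\epsilon(\theta)\ge L(0,\theta)=\sum_k\theta_k$.

Put $a_i(\theta)=(w_i-\sum_{k\ni i}\theta_k)/\epsilon$. Completing the square gives

$$L(y,\theta)=\sum_k\theta_k+\frac\epsilon2\|a(\theta)\|^2-\frac\epsilon2\|y-a(\theta)\|^2.\tag{3}$$

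So the maximum in (2) is attained at a unique point $y(\theta)$, obtained by clipping each $a_i(\theta)$ to $[0,1]$.

## III. The Distributed Algorithm

Define the scaling and the scaled norm by

$$h_k=\frac1\epsilon\sum_{i\in k}d_i,\qquad\|\theta\|_H^2=\sum_kh_k\theta_k^2 .$$

The basic step maps $\eta\in\mathbb R^{\mathcal K}$ to $p(\eta)$, where

$$u_k(\eta)=\eta_k-\frac{s_k(y(\eta))}{h_k},\qquad p_k(\eta)=\max\{u_k(\eta),0\}.\tag{4}$$

**Algorithm OGP** [1]. Start from $\beta(0)=1$ and $\eta(1)=\theta(0)=\theta^0$. For $t=1,2,\dots$, set

$$\begin{aligned}\beta(t)&=\tfrac12\Big(1+\sqrt{1+4\beta^2(t-1)}\Big),\\ \theta(t)&=p(\eta(t)),\\ \eta(t+1)&=\theta(t)+\frac{\beta(t-1)-1}{\beta(t)}\big(\theta(t)-\theta(t-1)\big).\end{aligned}\tag{5}$$

The indexing follows the pseudocode in [1] with $t^0=0$. We omit the stopping rule, which only truncates the sequence. The first line of (5) implies, for $t\ge1$,

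$$1-\frac1{\beta(t)}=\frac{\beta^2(t-1)}{\beta^2(t)},\qquad\beta(t-1)\ge\frac{t+1}2,\tag{6}$$

where the inequality holds because $\beta$ grows by at least $1/2$ per step.

## IV. Analysis of the Algorithm

### A. Convergence of Algorithm OGP

**Theorem 4.1** ([1, Theorem 4.1 and Remark 4.1]): For every $\epsilon>0$, every starting point $\theta^0$, every dual minimizer $\theta^\epsilon$ and every $t\ge1$,

1) $\displaystyle V_\epsilon(\theta(t))-V_\epsilon(\theta^\epsilon)\le\frac{2\|\theta^0-\theta^\epsilon\|_H^2}{(t+1)^2}$,

2) $\displaystyle\|y(\theta(t))-y^\epsilon\|\le\frac{2\|\theta^0-\theta^\epsilon\|_H}{\sqrt\epsilon\,(t+1)}$.

Part 2 also holds for $t=0$.

*Proof:* The complete argument is in the Appendix. ■

*Remark 4.1:* The condition $t\ge1$ appears in the proof in [1] but not in the statement, and Part 1 needs it. Take a single edge with $w=(1,1)$ and $\epsilon=4$, so that $h_k=1/2$. Then $V_\epsilon(\theta)\ge L(y(0),\theta)=V_\epsilon(0)+\theta/2$, and hence $\theta^\epsilon=0$. For $\theta^0=1/4$ and $t=0$, the left side of Part 1 is at least $1/8$, while the right side is $1/16$.

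*Remark 4.2:* The extrapolated point $\eta(t)$ may have negative entries. Our lemmas therefore allow every real vector $\eta$, whereas the descent lemma [1, Lemma A.1] is stated for nonnegative vectors only.

### B. Comparison to Existing Proofs

The table lists what a complete proof uses at each step.

| Step | Existing route ([1], or [13] with [6], [7]) | This paper |
|---|---|---|
| Upper bound on $V_\epsilon$ | Differentiability, gradient formula, Lipschitz constants, descent lemma | Right half of Lemma A.1, Cauchy–Schwarz |
| Lower bound on $V_\epsilon$ | Gradient inequality for convex functions | Definition (2) |
| Projection | Optimality condition, three-point identity | Left half of Lemma A.1 |
| Momentum | Potential recursion | The same recursion |
| No duality gap | Strong duality theorem | Lemma A.3 at $\theta^\epsilon$ |
| Primal error | Quadratic growth under strong concavity | Left half of Lemma A.1 |

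The individual estimates have known antecedents. The left half of Lemma A.1 is the Pythagorean inequality for projections. The right half expresses the smoothness of a Moreau envelope [14], which on the line reduces to an observation about order. Using a two-sided bound around an affine model in place of a gradient is the viewpoint of [15]. The degree count in Lemma A.2 is the one behind diagonal step sizes in [6], [16]. Lemma A.3 is the one-step inequality of [4, Lemma 2.3] in the scaled norm, the comparison points $\xi(t)$ are those of [5] and [1], and inequality (11) appears in [6], [7]. What we add is the derivation of all the required estimates from the same scalar fact.

## V. Conclusion

For the quadratically penalized MWIS relaxation, both convergence rates of Algorithm OGP follow from a clipping inequality, a degree count and the standard momentum recursion. The proof keeps the constants of [1] and treats edge and clique constraints together.

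## Appendix: Proof of Theorem 4.1

Write $V=V_\epsilon$ and $V^*=V(\theta^\epsilon)$.

***Proof of Part 1:*** We state the clipping inequality, then apply it at the nodes and at the constraints.

**Lemma A.1:** Let $I$ be a nonempty closed interval, and let $\bar x$ denote the point of $I$ nearest to $x$. For all $a,b\in\mathbb R$,

$$(\bar b-\bar a)^2\ \le\ (\bar b-a)^2-(\bar a-a)^2\ \le\ (b-a)^2.\tag{7}$$

*Proof:* The point $\bar a$ lies between $a$ and $\bar b$, so $|\bar b-a|=|\bar b-\bar a|+|\bar a-a|$. Squaring gives the left inequality.

If $\bar b$ lies between $a$ and $b$, then $|\bar b-a|\le|b-a|$, which gives the right inequality. Otherwise $a$ and $b$ lie beyond the same endpoint of $I$, so $\bar a=\bar b$ and the middle term is zero. ■

**Lemma A.2:** For all $\theta,\eta\in\mathbb R^{\mathcal K}$,

$$\frac\epsilon2\|y(\eta)-y(\theta)\|^2\ \le\ V(\theta)-L(y(\eta),\theta)\ \le\ \frac12\|\theta-\eta\|_H^2.\tag{8}$$

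*Proof:* Take $I=[0,1]$, $a=a_i(\theta)$ and $b=a_i(\eta)$ in (7), multiply by $\epsilon/2$ and sum over $i$. By (3), the left and middle terms become those of (8). By Cauchy–Schwarz, the right term is

$$\frac1{2\epsilon}\sum_i\Big(\sum_{k\ni i}(\theta_k-\eta_k)\Big)^2\le\frac1{2\epsilon}\sum_id_i\sum_{k\ni i}(\theta_k-\eta_k)^2=\frac12\|\theta-\eta\|_H^2.\qquad■$$

**Lemma A.3:** For all $\eta\in\mathbb R^{\mathcal K}$ and $\xi\ge0$,

$$V(p(\eta))+\frac12\|\xi-p(\eta)\|_H^2\ \le\ V(\xi)+\frac12\|\xi-\eta\|_H^2.\tag{9}$$

*Proof:* Let $Q(x)=L(y(\eta),x)+\frac12\|x-\eta\|_H^2$. By (2) and (4), $Q(x)$ equals $\frac12\|x-u(\eta)\|_H^2$ plus a term independent of $x$. Take $I=[0,\infty)$, $a=u_k(\eta)$ and $b=\xi_k$ in the left half of (7), multiply by $h_k/2$ and sum over $k$. This gives

$$Q(p(\eta))+\tfrac12\|\xi-p(\eta)\|_H^2\le Q(\xi).$$

Now $Q(p(\eta))\ge V(p(\eta))$ by (8), and $Q(\xi)\le V(\xi)+\frac12\|\xi-\eta\|_H^2$ by (2). ■

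For $t\ge1$, define

$$\xi(t)=\theta(t-1)+\frac{\theta^\epsilon-\theta(t-1)}{\beta(t-1)},\qquad r(t)=V(\theta(t))-V^*+\frac12\|\xi(t)-\theta(t)\|_H^2.$$

Then $\xi(1)=\theta^\epsilon$, and each later $\xi(t)$ is a convex combination of nonnegative vectors. The last line of (5) gives

$$\beta(t)\big(\eta(t+1)-\xi(t+1)\big)=\beta(t-1)\big(\theta(t)-\xi(t)\big),\tag{10}$$

since both sides equal $(\beta(t-1)-1)(\theta(t)-\theta(t-1))+\theta(t)-\theta^\epsilon$. Using first (9), then convexity of $V$ and (10), and finally (6), we get

$$\begin{aligned}r(t+1)&\le V(\xi(t+1))-V^*+\tfrac12\|\xi(t+1)-\eta(t+1)\|_H^2\\&\le\Big(1-\frac1{\beta(t)}\Big)\big(V(\theta(t))-V^*\big)+\frac{\beta^2(t-1)}{2\beta^2(t)}\|\xi(t)-\theta(t)\|_H^2\\&=\frac{\beta^2(t-1)}{\beta^2(t)}\,r(t).\end{aligned}$$

Also, (9) with $\xi=\theta^\epsilon$ and $\eta=\theta^0$ gives $r(1)\le\frac12\|\theta^0-\theta^\epsilon\|_H^2$. Hence, by (6),

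$$V(\theta(t))-V^*\le r(t)\le\frac{r(1)}{\beta^2(t-1)}\le\frac{2\|\theta^0-\theta^\epsilon\|_H^2}{(t+1)^2}.$$

***Proof of Part 2:*** Put $\xi=\eta=\theta^\epsilon$ in (9). Since $V(p(\theta^\epsilon))\ge V^*$, we obtain $p(\theta^\epsilon)=\theta^\epsilon$. By (4), every slack $s_k(y(\theta^\epsilon))$ is then nonnegative, and it is zero whenever $\theta^\epsilon_k>0$. So $y(\theta^\epsilon)$ is feasible for (1), and $U_\epsilon(y(\theta^\epsilon))=V^*$. Every feasible $y$ satisfies $U_\epsilon(y)\le L(y,\theta^\epsilon)\le V^*$, and therefore $y(\theta^\epsilon)=y^\epsilon$.

For $\theta\ge0$ we have $L(y^\epsilon,\theta)\ge U_\epsilon(y^\epsilon)=V^*$. The left half of (8) with $\eta=\theta^\epsilon$ thus yields

$$\frac\epsilon2\|y(\theta)-y^\epsilon\|^2\le V(\theta)-V^*.\tag{11}$$

For $t\ge1$, take $\theta=\theta(t)$ and apply Part 1. For $t=0$, the outer terms of (8) give $\sqrt\epsilon\,\|y(\theta^0)-y^\epsilon\|\le\|\theta^0-\theta^\epsilon\|_H$ directly. ■
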